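# On the lattices of learnable vector spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a recursively enumerable subspace $V$ of the standard recursive vector space $V_\infty$, let $\mathcal L(V)$ be the class of its recursively enumerable superspaces and $\mathcal L^*(V)$ the lattice they form modulo finite dimension. We determine, over every recursive field, which finite lattices and which distributive lattices have the form $\mathcal L^*(V)$, and which of them do so with $\mathcal L(V)$ explanatorily learnable from an informant. A finite lattice occurs iff it is the lattice of invariant subspaces of a set of matrices. A distributive lattice occurs iff it is bounded and has a $\Sigma_3$ presentation. Each nontrivial lattice of either kind occurs for a class that is not even behaviourally correct learnable. Over an infinite field, each also occurs for an explanatorily learnable class. Over a finite field, learnability restricts the isomorphism type: for example, a Boolean algebra occurs for an explanatorily learnable class iff it has a copy recursive in $\emptyset''$.

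*Keywords:* Inductive inference; Learning from an informant; Recursively enumerable vector spaces; Principal filters; Invariant subspaces

**Contents**

1. Introduction
2. Preliminaries
3. Quotient spaces with a prescribed lattice
4. Controlling learnability from an informant
5. Characterizing the lattices

## 1. Introduction

When Gold's model of learning in the limit [7] is applied to the recursively enumerable (r.e.) substructures of an algebraic structure, learnability often turns out to be an algebraic property. Stephan and Ventsov [16] found this for the ideals of a ring. Harizanov and Stephan [8] found it for the class $\mathcal L(V)$ of r.e. superspaces of an r.e. vector space $V$. Over the rationals, this class is learnable from text iff $V$ has finite codimension. It is behaviourally correct learnable by switching between positive and negative data iff $V$ has finite codimension or is $0$-thin or $1$-thin.

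For learning from an informant they gave evidence in the other direction, namely two $0$-thin spaces of which only one has an explanatorily learnable class. For both spaces the lattice $\mathcal L^*(V)$ has two elements. To see how much informant learning says about the algebra in general, two questions have to be answered. Which lattices have the form $\mathcal L^*(V)$? Which of these belong to learnable classes?

The first question was posed by Downey and Remmel [4, Question 5.3]; see [2]. For sets, Lachlan [10] proved that the Boolean algebras of r.e. supersets modulo finite sets are exactly the $\Sigma_3$ ones. For spaces, the maximal spaces of Metakides and Nerode [11] give the two-element lattice, and Nerode and Smith [12] obtained the finite distributive lattices. Dimitrov [2] answered the question for spaces spanned by quasimaximal subsets of a recursive basis. Their lattices are finite products of projective geometries over extension fields; see also Dimitrov and Harizanov [3].

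This paper answers both questions for all finite lattices and all distributive lattices, over every recursive field. The finite lattices that occur are the finite invariant subspace lattices (Theorem 5.1). The distributive ones are the bounded ones with a $\Sigma_3$ presentation (Theorem 5.3). The answer to the second question depends on the field. Over an infinite field, every such lattice belongs to a class that is learnable by enumeration. Over a finite field, a distributive lattice belongs to an explanatorily learnable class iff it has a $\Sigma_3$ presentation in which equality with the top element is $\Delta_3$. So over finite fields there is a Boolean algebra that occurs as $\mathcal L^*(V)$, but only for unlearnable classes. Some infinite nondistributive lattices are also realized, but their classification remains open.

All existence results come from one tree construction, in the sense of [15]. It builds on Lachlan's approximation of an infinite lattice by finite ones, and on the method of Kalantari and Retzlaff [9] and of [12] for forcing vectors into an r.e. superspace. The use of generic vectors over an infinite field goes back to [11] and to Remmel [14]. Making a class learnable by coding the halting problem into all its proper members is the idea of [8, Theorem 4.1].

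## 2. Preliminaries

### 2.1. Notions from recursion theory

Our notation follows [15]. The halting set is $K$, and $\varphi_k$ is the $k$th partial recursive function. A set is $\Sigma_3$ iff it is r.e. in $\emptyset''$, and $\Delta_3$ iff it is recursive in $\emptyset''$.

For every $\emptyset''$-recursive function $c$ there is a recursive function $G$ such that, for every $k$,

$$\liminf_t G(k,t)=\langle c(k),y\rangle\quad\text{for some }y.\tag{1}$$

Indeed, there are uniformly r.e. sets $Z_{k,o}$ such that $c(k)=a$ iff some $Z_{k,\langle a,y\rangle}$ is infinite. Let $G(k,\cdot)$ list each $o$ once for every element of $Z_{k,o}$.

If a $\Pi^0_1$ class of sets has exactly one member, that member is recursive. By compactness, having at most one member is a $\Pi_2$ property of an index of the class.

### 2.2. Notions from algebra

Throughout, $F$ is a recursive field, finite or infinite. The space $V_\infty$ consists of the finitely supported sequences over $F$, and its vectors are identified with natural numbers. Its r.e. subspaces are listed as $V_0,V_1,\dots$, and $V_{e,s}$ is the span of the vectors enumerated into $V_e$ within $s$ steps.

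For an r.e. space $V$, put $U_e=V+V_e$, so that $\mathcal L(V)=\{U_e:e\in\mathbb N\}$. Write $U\subseteq^*W$ if $U/(U\cap W)$ has finite dimension. Identifying $U$ and $W$ when $U\subseteq^*W\subseteq^*U$ turns $\mathcal L(V)$ into the bounded modular lattice $\mathcal L^*(V)$.

**Definition 2.1.** A *$\Sigma_3$ presentation* of a bounded lattice is a sequence $x=(x_0,x_1,\dots)$ of generators such that the relation $p(x)\le q(x)$ between lattice polynomials $p,q$ is $\Sigma_3$. Polynomials may contain $0$ and $1$. The presentation has *$\Delta_3$ top* if $\{p:p(x)=1\}$ is $\Delta_3$.

The classes of $U_0,U_1,\dots$ form a $\Sigma_3$ presentation of $\mathcal L^*(V)$, which we call *standard*. This is because indices for sums and intersections can be computed, and $U\subseteq^*W$ says that $U\subseteq W+D$ for some finite-dimensional $D$.

### 2.3. Notions from learning theory

Let $W{\restriction}\ell$ be the string of the first $\ell$ values of the characteristic function of $W$.

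**Definition 2.2.** [7,8] A *learner* is a recursive function $M$ from binary strings to indices. It *InfBC-learns* $W$ if $V_{M(W\restriction\ell)}=W$ for almost all $\ell$. It *InfEx-learns* $W$ if, in addition, $M(W{\restriction}\ell)$ is eventually constant. A class is learnable if one learner learns all its members.

Other orders of presenting the data, such as the dialogue in [8], give the same learnable classes. The following necessary condition is the source of the difference between finite and infinite fields.

**Theorem 2.3.** *If $F$ is finite and $\mathcal L(V)$ is InfEx-learnable, then the standard presentation of $\mathcal L^*(V)$ has $\Delta_3$ top.*

**Proof.** Let $M$ be a learner for $\mathcal L(V)$. Given $e$, we decide with oracle $\emptyset''$ whether $W=U_e$ has finite codimension. First find $\ell$ such that $M(W{\restriction}n)=M(W{\restriction}\ell)$ for all $n\ge\ell$. Let $\mathcal P$ be the class of all subspaces $W'\supseteq W$, r.e. or not, such that $M(W'{\restriction}n)=M(W{\restriction}\ell)$ for all $n\ge\ell$. This is a $\Pi^0_1$ class, and $W$ is its only r.e. member. The oracle decides whether $\mathcal P=\{W\}$.

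If $W$ has finite codimension, then all its superspaces are r.e., so $\mathcal P=\{W\}$.

Conversely, let $\mathcal P=\{W\}$. Then $W$ is recursive. Since $F$ is finite, linear dependence over $W$ is decidable. If the codimension were infinite, there would be a recursive basis $b_0,b_1,\dots$ of $V_\infty$ over $W$. An informant for a set $A$ would yield one for $W+\operatorname{span}\{b_i:i\in A\}$, and an index of that space would yield an r.e. index of $A$. Then the graphs of all recursive functions could be learned in the limit, contrary to Gold's theorem [7]. □

## 3. Quotient spaces with a prescribed lattice

A *$k$-space* is a finite-dimensional space $B$ with a list of subspaces $B^0,\dots,B^{k-1}$. For $n\ge k$, an $n$-space is also regarded as a $k$-space. Direct sums are formed componentwise. A *$k$-map* $h:B\to C$ is a linear map with $h(B^i)\subseteq C^i$ for all $i<k$. These maps form a vector space, which can be computed by linear algebra.

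Write $B\preceq_k C$ if the identity of $B$ is a finite sum $\sum_j f_jg_j$ with $k$-maps $g_j:B\to C$ and $f_j:C\to B$. This relation is decidable and transitive, and it is preserved by finite direct sums on the left.

For a $k$-space $E$, let $\operatorname{Inv}_k(E)$ be the lattice of subspaces invariant under all $k$-maps $E\to E$. For $N\in\operatorname{Inv}_k(E)$ put

$$N[B]=\sum\{h(N):h\text{ is a }k\text{-map }E\to B\}.$$

Here $N$ is understood to carry $E$ and $k$ with it. These are the pp-definable subspaces familiar from the model theory of modules [13].

The *type* of $w\in B$ is $\{g(w):g\text{ is a }k\text{-map }B\to E\}$. It belongs to $\operatorname{Inv}_k(E)$ and does not change when a direct summand is added to $B$.

**Lemma 3.1.** *Let $N\in\operatorname{Inv}_k(E)$, let $n\ge k$, and let $B,C$ be $n$-spaces.*

(a) *Every $k$-map $B\to C$ sends $N[B]$ into $N[C]$. Moreover, $N[E]=N$ and $N[B\oplus C]=N[B]\oplus N[C]$.*

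(b) *If $B\preceq_n C$ and $w\in B$, then $w\in N[B]$ iff $g(w)\in N[C]$ for all $n$-maps $g:B\to C$. In particular, if $B\preceq_kE$, then $w\in N[B]$ iff the type of $w$ is contained in $N$.*

(c) *The space $N'=N[C]$ is in $\operatorname{Inv}_n(C)$. If $B\preceq_nC$, then $N'[B]=N[B]$.*

**Proof.** Composites of $k$-maps are $k$-maps, and so are the injections and projections of a direct sum. This gives (a). Part (a) gives the forward direction of (b), the invariance of $N'$, and $N'[B]\subseteq N[B]$. The two converses follow by writing $w=\sum_jf_j(g_j(w))$. □

**Definition 3.2.** A *tower* is a sequence $E_0,E_1,\dots$ such that $E_k$ is a nonzero $k$-space, $L_k=\operatorname{Inv}_k(E_k)$ is finite, and $E_{k+1}\preceq_kE_k$.

- It is *$\Delta_3$* if a code $c(k)$ for $E_k$ and the list $L_k$ is computable from $\emptyset''$.
- It is *full* if every $E_k$ is the sum of the ranges of the $k$-maps $E_{k+1}\to E_k$.
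- Its *limit* is the direct limit of the ordered sets $L_k$ under the maps $N\mapsto N[E_{k+1}]$.

By Lemma 3.1(c), elements $N,N'$ of $L_k$ satisfy $N\le N'$ in the limit iff $N[E_n]\subseteq N'[E_n]$ for some $n\ge k$.

**Theorem 3.3.** *The limit of every $\Delta_3$ tower is isomorphic to $\mathcal L^*(V)$ for some r.e. space $V$.*

**Proof.** Take $G$ as in (1).

**The tree.** Every node $\alpha$ has a *level* $k$ and a *guess*. The guess consists of a nonzero $k$-space $E_\alpha$ and a finite list of members of $\operatorname{Inv}_k(E_\alpha)$. The root has level $0$ and guess $(E_0,L_0)$. Along a branch, the nodes of level $k$ share one guess and come in the following order.

- First comes one *filling node* for each $N$ in the list. Its outcomes are $\infty$ and, to the right of it, $\mathrm{fin}$.
- Then comes one *guessing node* $\alpha$, with outcomes $0,1,2,\dots$ from left to right. If $a$ codes a guess of level $k+1$ whose space $E'$ satisfies $E'\preceq_kE_\alpha$, then the outcome $\langle a,y\rangle$ leads to a node with that guess. Otherwise it leads to no node.

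A node counts as a prefix and an extension of itself. We say that $\gamma$ *precedes* $\delta$ if $\gamma$ is a proper prefix of $\delta$ or lies to its left. This is a linear order.

**Blocks.** To *create a block* at $\alpha$, take the span of the next $2\dim E_\alpha$ unused standard basis vectors and give it the structure of $E_\alpha\oplus E_\alpha$. The two summands are its *cells*. If $\alpha$ has level $k$, every finite sum $B$ of blocks at extensions of $\alpha$ satisfies $B\preceq_kE_\alpha$.

A block is *live* until it is removed, and *permanent* if it is never removed. At any moment of stage $s$, let $\hat V$ be the part of $V$ built so far, let $\hat U_e=\hat V+V_{e,s}$, and let $X$ be the span of the used basis vectors. We maintain

$$X=\hat V\oplus\bigoplus\{B:B\text{ is live}\}.\tag{2}$$

Let $R$ be a sum of live blocks and $h$ a linear map from $R$ into the sum of the other live blocks. To *remove $R$ by $h$* means to put $x-h(x)$ into $\hat V$ for all $x\in R$ and to discard the blocks of $R$. This preserves (2).

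**Construction.** At stage $s$, visit at most $s$ nodes, starting at the root and following the chosen outcomes. A visited node $\alpha$ of level $k$ first receives a new block if it has no live one. It then chooses an outcome. Let $R$ be the sum of the live blocks at nodes that extend $\alpha$ through outcomes to the right of the chosen one. The node removes $R$ by a $k$-map $h:R\to T$, where the *target* $T$ is specified below.

- A guessing node making its $t$th choice takes the outcome $G(k+1,t)$. Its target is its own block.
- A filling node for $N$ looks among the first $s$ vectors for some $w\in\hat U_k$ that lies in the sum of the live blocks at extensions of $\alpha^\frown\mathrm{fin}$ and has type $N$. If there is none, it chooses $\mathrm{fin}$ and removes nothing. Otherwise it fixes such a $w$ and chooses $\infty$. In that case, let $B_0,\dots,B_r$ list its own block and the live blocks at extensions of $\alpha^\frown\infty$, oldest first.
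  - If $N[B_m]\not\subseteq\hat U_k$ for some $m$, take the least such $m$, let $T=B_0\oplus\dots\oplus B_m$, and require $h(w)\notin\hat U_k$.
  - Otherwise let $T=B_0\oplus\dots\oplus B_r$.

The requirement refers to $\hat U_k$ before the removal. It can be met because $N[B_m]$ is spanned by vectors $f(g(w))$ with $k$-maps $g:R\to E_\alpha$ and $f:E_\alpha\to B_m$. Apart from this requirement, $h$ may be chosen by any recursive rule.

**Verification.** The *true path* follows at each node the leftmost outcome chosen infinitely often. By (1), it is infinite and its guesses are correct. Its nodes are called *true*.

*Claim 1. The live blocks, listed from oldest to youngest, are always in the precedence order of their nodes. At each removal, the surviving blocks are older than the removed ones. Every true node $\alpha$ gets a permanent block $B_\alpha$.*

When $\alpha$ is visited, all blocks to its right have just been removed. A block is removed only together with all blocks at extensions of its node. So a new block is preceded by all other live blocks, and removed blocks are preceded by all surviving ones. If $\alpha$ is true, its proper prefixes eventually stop choosing outcomes to its left, and after that its block is not removed. This proves the claim.

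Since every removal maps into older blocks, induction on the time of creation shows that every block lies in the sum of $V$ and the permanent blocks. By (2), this sum is direct.

For a true node $\alpha$, let $D_\alpha$ be the sum of the finitely many blocks that are live just before $B_\alpha$ is created. They are permanent by Claim 1. Let $P_\alpha$ be the sum of the permanent blocks at extensions of $\alpha$. No block to the right of $\alpha$ is permanent, so

$$V_\infty=V\oplus D_\alpha\oplus P_\alpha .$$

Each permanent block lies in $D_\alpha$ for all sufficiently long true $\alpha$. We write $N[P_\alpha]$ for the sum of the $N[B]$ over the blocks $B$ of $P_\alpha$.

*Claim 2. If $\alpha$ is true of level $k$ and $N\in L_k$, then $V+N[P_\alpha]$ is r.e.*

Call $B_\alpha$, and every block created later at an extension of $\alpha$, an *$\alpha$-block*. Since $B_\alpha$ is permanent, an $\alpha$-block can be removed only by an extension of $\alpha$. It is then mapped by a $k$-map into older $\alpha$-blocks. By Lemma 3.1(a) and induction, $N[B]\subseteq V+N[P_\alpha]$ for every $\alpha$-block $B$. So $V+N[P_\alpha]$ is generated by $V$ and these spaces $N[B]$, which can be enumerated.

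*Claim 3. If $\alpha$ is the true guessing node of level $e$, then $U_e\cap P_\alpha=N[P_\alpha]$ for some $N\in L_e$.*

Let $\gamma$ be the true filling node for some $N'\in L_e$.

Suppose that its true outcome is $\infty$. We show by induction that every block $B$ of $P_\gamma$ satisfies $N'[B]\subseteq U_e$ and *belongs to almost all targets of $\gamma$*. Once $B$ exists, the list of $\gamma$ always begins with the same blocks $B_0,\dots,B_m=B$. By induction, eventually $N'[B_j]\subseteq\hat U_e$ for all $j<m$, and from then on $B$ belongs to every target. While $N'[B]\not\subseteq\hat U_e$, each outcome $\infty$ adds the new vector $h(w)$ to $\hat U_e\cap(B_0\oplus\dots\oplus B_m)$. This can happen only finitely often.

Suppose that its true outcome is $\mathrm{fin}$. Then no $w\in U_e\cap P_\alpha$ has type $N'$, since $\gamma$ would find $w$ at all late visits.

Let $N$ be the sum of those $N'$ whose true outcome is $\infty$. Then $N[P_\alpha]\subseteq U_e$, and the type of every $w\in U_e\cap P_\alpha$ is contained in $N$. Lemma 3.1(b) proves the claim.

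Now send $N\in L_k$ to the class of $V+N[P_\alpha]$, where $\alpha$ is any true node of level $k$. By Claim 2 and Lemma 3.1(c), this defines an order-preserving map from the limit to $\mathcal L^*(V)$. By Claim 3 it is onto. Suppose that $N,N'\in L_k$ and $N\not\le N'$ in the limit. Then $N[B_\beta]\not\subseteq N'[B_\beta]$ for every true $\beta$ extending $\alpha$, so $V+N[P_\alpha]\not\subseteq^*V+N'[P_\alpha]$. Hence the map is an isomorphism. □

## 4. Controlling learnability from an informant

This section gives three separate variants of the construction. In the first, the maps $h$ are chosen generically. Membership in an r.e. superspace can then be predicted without waiting to see which blocks are permanent.

**Theorem 4.1.** *Let $F$ be infinite. The limit of every $\Delta_3$ tower is isomorphic to $\mathcal L^*(V)$ for an r.e. space $V$ such that $\mathcal L(V)$ is contained in a uniformly recursive family of sets. In particular, $\mathcal L(V)$ is InfEx-learnable.*

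**Proof.** A *predictor* consists of a node $\beta$, a finite-dimensional space $D$, and a space $N_\gamma\in\operatorname{Inv}_k(E_\gamma)$ for every prefix $\gamma$ of $\beta$, where $k$ is the level of $\gamma$. Predictors can be listed effectively. For a block $B$, let $\gamma(B)$ be the longest common prefix of $\beta$ and the node of $B$. At any moment, let $Y$ be the sum of

- the intersection of $D$ with the sum of the live blocks preceding $\beta$, and
- the spaces $N_{\gamma(B)}[B]$ for all other live blocks $B$.

The predictor currently *accepts* $y\in X$ if $y\in\hat V+Y$.

Suppose that $R$ is about to be removed. Write $y=v+u+x$ with $v\in\hat V$, $x\in R$ and $u$ in the sum of the surviving blocks. Let $Y'$ be defined like $Y$ from the surviving blocks. After the removal, $y$ is accepted iff $u+h(x)\in Y'$. The maps $h$ with this property form an affine subspace, possibly empty, of the space of $k$-maps $R\to T$.

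At stage $s$, compute these affine subspaces for the first $s$ predictors and for all $y\in X$ among the first $s$ vectors. Choose $h$ outside all of them that are proper. The requirement of a filling node excludes just one more proper subspace. Over an infinite field, finitely many proper affine subspaces do not cover a vector space, so a search finds $h$. By Theorem 3.3, $\mathcal L^*(V)$ is the given limit.

**A predictor for $W$.** Fix $W\in\mathcal L(V)$. By Claim 3, $W$ is generated by some $V+N[P_\alpha]$ and finitely many further vectors. Choose a true $\beta$ extending $\alpha$ such that these vectors lie in $V+D_\beta$. With $D=W\cap D_\beta$ we have

$$W=V\oplus D\oplus N[P_\beta].\tag{3}$$

For a prefix $\gamma$ of $\beta$, put $T_\gamma=B_\gamma$ if $\gamma$ is a guessing node other than $\beta$, and $T_\gamma=P_\gamma$ otherwise. With $k$ the level of $\gamma$, let

$$N_\gamma=\{z\in E_\gamma: f(z)\in W\text{ for every }k\text{-map }f\text{ from }E_\gamma\text{ into a block of }T_\gamma\}.$$

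This is the largest member of $L_k$ with $N_\gamma[T_\gamma]\subseteq W$. As $E_\gamma$ has finite dimension, finitely many blocks of $T_\gamma$ suffice to define it. Call them the *test blocks* of $\gamma$.

Consider the predictor $(\beta,D,(N_\gamma)_\gamma)$. Choose a stage $r$ by which it has been listed and $B_\beta$ exists. By the proof of Claim 3, we may also assume that every later target of a proper prefix of $\beta$ contains that node's test blocks.

By (3) and Lemma 3.1(c), $N_\beta[P_\beta]=N[P_\beta]$. Hence, after stage $r$,

$$Y\text{ and }W\text{ agree on the sum of the permanent blocks created so far.}\tag{4}$$

**Stability.** Let a node $\delta$ of level $n$ remove some $R\ne0$ after stage $r$. All blocks $B$ of $R$ have the same $\gamma=\gamma(B)$, and $Y=Y'\oplus N_\gamma[R]$. We claim that for $x\in R$,

$$x\in N_\gamma[R]\iff h(x)\in Y'\text{ for every }n\text{-map }h:R\to T.\tag{5}$$

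Suppose first that $\delta$ is not a proper prefix of $\beta$. Then all target blocks also have $\gamma(B)=\gamma$, so $Y'\cap T=N_\gamma[T]$. Since $T$ includes the block of $\delta$, we have $R\preceq_nT$. Thus (5) is Lemma 3.1(b).

Otherwise $\delta=\gamma$. For the forward direction it suffices to show that $N_\gamma[B]\subseteq Y'$ for each target block $B$.

- If $B$ precedes $\beta$, then it is a block of $T_\gamma$, and $N_\gamma[B]\subseteq W\cap D_\beta=D$.
- If not, then $\gamma$ is a filling node and $\gamma'=\gamma(B)$ extends $\gamma$. So $T_{\gamma'}\subseteq P_\gamma=T_\gamma$. Lemma 3.1(c) and the maximality of $N_{\gamma'}$ give $N_\gamma[E_{\gamma'}]\subseteq N_{\gamma'}$. Hence $N_\gamma[B]\subseteq N_{\gamma'}[B]\subseteq Y'$.

For the backward direction, let $x\notin N_\gamma[R]$. By Lemma 3.1(b), some $n$-map $g:R\to E_\gamma$ has $g(x)\notin N_\gamma$. Then some $n$-map $f$ into a test block has $f(g(x))\notin W$. By (4), $f(g(x))\notin Y'$. This proves (5).

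Since $h=0$ is an $n$-map, (5) shows that $y=v+u+x$ is accepted before the removal iff $u+h(x)\in Y'$ for all $h$. So accepted vectors stay accepted. For a rejected vector the affine subspace above is proper, so a rejected vector among the first $s$ stays rejected. Creating a block does not affect the vectors already in $X$.

The verdict on $y$ is therefore final at the end of the first stage $s>\max(r,y)$ with $y\in X$. Eventually $y$ lies in the sum of $\hat V$ and the permanent blocks, so by (4) this verdict is correct.

For every predictor and every $r$, the verdicts at these stages define a recursive set, uniformly in the predictor and $r$. This family contains $\mathcal L(V)$. A learner conjectures the linear closure of the first set in the family that is consistent with the data. □

By Theorem 2.3, a further hypothesis is to be expected over finite fields. Fullness is sufficient.

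**Theorem 4.2.** *Over every recursive field, the limit of a full $\Delta_3$ tower is isomorphic to $\mathcal L^*(V)$ for an r.e. space $V$ such that $\mathcal L(V)$ is InfEx-learnable.*

**Proof.** Admit in the tree only guesses that also satisfy the condition for fullness. Choose $h=0$ whenever there is no requirement. Otherwise choose $h$ to vanish on all cells but one. This is possible because, if $h(w)\notin\hat U_k$, the same holds for the component of $w$ in some cell. Add two rules.

- *Coding.* If $x$ enters $K$ at stage $s$, begin that stage by removing all live blocks except the $x$ oldest, by the zero map.
- *Thinning.* Let $\alpha$ be a visited node of level $k$ that has its block and is about to choose an outcome. Suppose that, for some $e\le k$, its block lies in $\hat U_e$ but an older live block $B$ does not. Let $\delta$ be the longest common prefix of the two nodes, and let $j$ be its level. Choose a $j$-map $h$ from the first cell of the block of $\alpha$ to $B$ whose range is not contained in $\hat U_e$. Extend $h$ by zero, remove by $h$ all live blocks at extensions of $\alpha$, and end the stage.

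The map in the second rule exists. Indeed, $B\preceq_jE_\delta$, and by fullness $E_\delta$ is the sum of the ranges of $j$-maps from $E_\alpha$.

**The lattice.** Both rules remove only the youngest live blocks, so the first two assertions of Claim 1 remain valid. For the third, argue by induction along the true path. Once the proper prefixes of $\alpha$ have permanent blocks and no longer move to its left, no new block precedes $\alpha$. So the live blocks preceding $\alpha$ stabilize, with sum $D_\alpha$. Coding then removes the block of $\alpha$ only finitely often. Each thinning at $\alpha$ increases $\dim(\hat U_e\cap D_\alpha)$ for some $e\le k$, so it also happens only finitely often. Thus $\alpha$ gets a permanent block and chooses an outcome at almost every visit.

Thinning maps an $\alpha$-block either into $D_\alpha$ or, by a $j$-map with $j\ge k$, into an older $\alpha$-block. So Claim 2 holds for $V+D_\alpha+N[P_\alpha]$, which is enough because $D_\alpha$ has finite dimension. Claim 3 is unchanged. Hence $\mathcal L^*(V)$ is the given limit.

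**The learner.** Suppose that $U_e$ has finite codimension. By Claim 3, it contains $B_\beta$ for all sufficiently long true $\beta$. Since thinning never removes these blocks, it also contains the spaces $D_\beta$. So $U_e=V_\infty$.

Every $W\in\mathcal L(V)$ other than $V_\infty$ therefore has infinite codimension. By Claim 3, there are infinitely many permanent blocks with neither cell contained in $W$. On the other hand, every removed block has a cell contained in $V$.

This gives a single procedure that computes $K$ from any such $W$. Given $x$, search for a block that was created at a stage $s$ when at least $x$ other blocks were live, and that has a vector outside $W$ in each cell. The search succeeds, and the block found is permanent. By the coding rule, $x\in K$ iff $x\in K_s$.

The learner conjectures $V_\infty$ until it sees a negative datum. Afterwards it conjectures the least index $e$ not yet refuted. Here $e$ is refuted when a negative datum is enumerated into $V_e$, or when the procedure for $K$ shows that a positive datum is not in $V_e$. Exactly the wrong indices are eventually refuted. □

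The last variant shows that none of these lattices guarantees learnability, even under the weaker criterion. Applied to the two-element lattice, it gives a maximal space whose class is not *InfBC*-learnable.

**Theorem 4.3.** *Over every recursive field, the limit of a $\Delta_3$ tower is isomorphic to $\mathcal L^*(V)$ for an r.e. space $V$ such that $\mathcal L(V)$ is not InfBC-learnable.*

**Proof.** In the construction of Theorem 3.3, insert a *diagonal node* $\alpha$ before each guessing node. It has the same level $k$ and the same guess, and its outcomes are $\infty$ and $\mathrm{fin}$. When it is visited, let $\hat H$ be the sum of $\hat V$ and all live blocks except its own. It looks for a live block $B$ at an extension of $\alpha^\frown\mathrm{fin}$ and a number $\ell$ such that

- $\ell$ exceeds the number of times that $\alpha$ has chosen $\infty$;
- the first $\ell$ vectors lie in the sum of the blocks created before $B$;
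- $\varphi_k(\hat H{\restriction}\ell)$ halts within $s$ steps with a value $i$ such that $B\subseteq V_{i,s}$.

If there are none, it chooses $\mathrm{fin}$. Otherwise it chooses $\infty$ and uses a $k$-map $h$ into its own block that is nonzero on $B$ and zero on the other removed blocks. Such a map exists since $0\ne B\preceq_kE_\alpha$. Claims 1–3 are unaffected.

Let $\alpha$ be the true diagonal node of level $k$, with true outcome $o$. Let $H$ be the sum of $V$ and all permanent blocks except $B_\alpha$. It is a finite-dimensional extension of $V+P_{\alpha^\frown o}$, so it is r.e. by Claim 2 with $N=E_k$.

Consider a visit to $\alpha$ after $B_\alpha$ has been created, and a vector $y\in X$. The block components of $y$ in (2) lie in $D_\alpha$ and in $\alpha$-blocks, and this remains so. Only $\alpha$ itself maps $\alpha$-blocks into $B_\alpha$, and it does so only for blocks at extensions of $\alpha^\frown\mathrm{fin}$. So the $B_\alpha$-component of $y$ is already final if $\alpha$ never chooses $\infty$ again. Otherwise it is final just after the next removal by $\alpha$.

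Suppose that $o=\infty$. At each such removal the first $\ell$ vectors have no component in $B$, so $H{\restriction}\ell=\hat H{\restriction}\ell$. Some vector of $B$ acquires a nonzero final component in $B_\alpha$, so $V_i\ne H$. Thus $\varphi_k$ makes infinitely many wrong conjectures on $H$.

Suppose that $o=\mathrm{fin}$. Then $\hat H=H\cap X$ at all late visits. If $\varphi_k$ learned $H$, we could take a large $\ell$ at which its conjecture is correct, and a sufficiently young permanent block $B$ at an extension of $\alpha^\frown\mathrm{fin}$. As $B\subseteq H$, this pair would satisfy the three conditions at all late visits, a contradiction.

Hence no $\varphi_k$ learns $\mathcal L(V)$. □

## 5. Characterizing the lattices

An *invariant subspace lattice over $F$* is the lattice of all subspaces of some $F^d$ that are invariant under a given set of matrices. Two known facts about abelian categories will be used.

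- (Gabriel [6, Chapter III].) Let $\mathcal S$ be a Serre subcategory of an abelian category $\mathcal A$. Then $\mathcal A/\mathcal S$ is abelian. The subobject lattice of an object in $\mathcal A/\mathcal S$ is the quotient of its subobject lattice in $\mathcal A$ that identifies $A$ and $B$ when $(A+B)/(A\cap B)\in\mathcal S$. A simple object outside $\mathcal S$ stays simple and keeps its endomorphism ring.
- (Gabber; see Deligne [1, 2.14–2.17].) Let $Z$ be an object of an $F$-linear abelian category in which all objects have finite length and all Hom-spaces have finite dimension. Then the subquotients of the finite powers of $Z$ form a category equivalent to that of the finite-dimensional modules over a finite-dimensional $F$-algebra.

**Theorem 5.1.** *For every recursive field $F$ and every finite lattice $L$ with at least two elements, the following are equivalent.*

(a) *$L\cong\mathcal L^*(V)$ for some r.e. space $V$.*

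(b) *$L$ is isomorphic to an invariant subspace lattice over $F$.*

(c) *$L\cong\mathcal L^*(V)$ for some $V$ such that $\mathcal L(V)$ is InfEx-learnable.*

(d) *$L\cong\mathcal L^*(V)$ for some $V$ such that $\mathcal L(V)$ is not InfBC-learnable.*

**Proof.** Each of (c) and (d) implies (a).

(b) ⇒ [(c) and (d)] Let $A_0,\dots,A_{r-1}$ be the invariant subspaces of $F^d$, and put $A_i=F^d$ for $i\ge r$. Let $E_k$ be $F^d$ with the subspaces $A_0,\dots,A_{k-1}$. The given matrices are $k$-maps, so $L_k\subseteq L$, with equality for $k\ge r$. The identity maps show that this is a full recursive tower, and its limit is $L$. Apply Theorems 4.2 and 4.3.

(a) ⇒ (b) Consider the quotients $U/U'$ of r.e. spaces $U'\subseteq U$. Take as morphisms the linear maps whose graphs, as sets of pairs of representatives, are r.e. Kernels and images of such maps are r.e., and so are the inverses of bijective ones. Direct sums exist since $V_\infty\oplus V_\infty$ is recursively isomorphic to $V_\infty$. So this is an $F$-linear abelian category, in which $V_\infty/V$ has the subobject lattice $\mathcal L(V)$.

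Divide by the Serre subcategory of finite-dimensional objects. Then $L$ becomes the subobject lattice of an object $Z$. Since $L$ is finite, $Z$ belongs to the subcategory $\mathcal A$ of objects of finite length.

Call a simple object *small* if its endomorphism ring has finite dimension over $F$. Let $\mathcal S'$ consist of the objects with no small composition factor, and $\mathcal S''$ of those with only small composition factors. Let $L'$ and $L''$ be the subobject lattices of $Z$ in $\mathcal A/\mathcal S'$ and $\mathcal A/\mathcal S''$. Only zero objects lie in both subcategories, so $L$ is a subdirect product of $L'$ and $L''$.

In $\mathcal A/\mathcal S'$ all simple objects are small. By induction on length, all Hom-spaces have finite dimension. By Gabber's theorem, $L'$ is an invariant subspace lattice.

In $\mathcal A/\mathcal S''$ every simple object has infinitely many endomorphisms. If the modular lattice $L''$ were not distributive, it would contain a diamond. Then $Z$ would have a subquotient $A\oplus A$ with $A\neq0$, and hence a subquotient $S\oplus S$ with $S$ simple. The graphs of the endomorphisms of $S$ would make $L''$ infinite. So $L''$ is distributive, and it is therefore a subdirect product of finitely many two-element lattices.

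We add these factors one at a time. It suffices to show that if $J$ is a finite invariant subspace lattice on a space $E$, then every subdirect product $I\subseteq J\times\{0,F\}$ is an invariant subspace lattice on $E\oplus F$.

Let $A$ be least with $(A,F)\in I$, and let $B$ be greatest with $(B,0)\in I$. Every $C\in J$ is the first coordinate of a member of $I$. Taking meets with $(B,0)$ and joins with $(A,F)$ gives

$$I=\{(C,0):C\in J,\ C\subseteq B\}\cup\{(C,F):C\in J,\ A\subseteq C\}.$$

On $E\oplus F$, take the two projections, the operators defining $J$, all maps $E\to F$ that vanish on $B$, and all maps $F\to A$, each extended by zero. Their common invariant subspaces are exactly those listed. □

Let $\mathsf M_n$ be the lattice of length two with $n$ atoms.

**Corollary 5.2.** *Over an infinite field, a finite lattice has the form $\mathcal L^*(V)$ iff it is distributive. Over the field with $q$ elements, $\mathsf M_n$ with $n\ge3$ has this form iff $n-1$ is a power of $q$. In particular, $\mathsf M_3$ occurs only for $q=2$, and $\mathsf M_7$ occurs over no field.*

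**Proof.** Over an infinite field every simple module has infinitely many endomorphisms, so the argument for $L''$ applies to $L$. Conversely, the last step of the preceding proof, started from $E=0$, produces all finite distributive lattices.

A module with submodule lattice $\mathsf M_n$, where $n\ge3$, has the form $S\oplus S$ with $S$ simple. Then $n=|\operatorname{End}(S)|+1$. Conversely, the plane over the field with $q^m$ elements gives $n=q^m+1$. □

**Theorem 5.3.** *For every recursive field $F$ and every distributive lattice $L$ with at least two elements, the following are equivalent.*

(a) *$L\cong\mathcal L^*(V)$ for some r.e. space $V$.*

(b) *$L$ is bounded and has a $\Sigma_3$ presentation.*

(c) *$L\cong\mathcal L^*(V)$ for some $V$ such that $\mathcal L(V)$ is not InfBC-learnable.*

*If $F$ is infinite, they are also equivalent to*

(d) *$L\cong\mathcal L^*(V)$ for some $V$ such that $\mathcal L(V)$ is InfEx-learnable.*

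*If $F$ is finite, then* (d) *holds iff $L$ is bounded and has a $\Sigma_3$ presentation with $\Delta_3$ top.*

**Proof.** Each of (c) and (d) implies (a), and the standard presentation gives (a) ⇒ (b).

Assume (b), with generators $x_0,x_1,\dots$. For a binary string $\rho$ put

$$a_\rho=\bigwedge_{\rho(i)=1}x_i,\qquad b_\rho=\bigvee_{\rho(i)=0}x_i .$$

Call $\rho$ *bad* if $a_\rho\le b_\rho$, and *good* otherwise. By the prime ideal theorem, the good strings are the initial segments of the sequences $\chi(x_0)\chi(x_1)\cdots$, where $\chi$ ranges over the homomorphisms of $L$ onto $\{0,1\}$. Hence, for polynomials in the first $k$ variables,

$$p(x)\le q(x)\iff p(\rho)\le q(\rho)\text{ for all good }\rho\text{ of length }k.\tag{6}$$

Enumerate the bad strings with oracle $\emptyset''$. Let $S_k$ be the set of strings of length $k$ with no prefix enumerated within $k$ steps. These sets have three properties.

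- $S_k$ contains all good strings of length $k$, so it is nonempty.
- Members of $S_{k+1}$ restrict to members of $S_k$.
- For fixed $k$ and large $n$, the restrictions of the members of $S_n$ to length $k$ are exactly the good strings of that length.

Let $E_k$ have basis $S_k$, and let $E_k^i$ be spanned by the strings $\rho$ with $\rho(i)=1$. The linear map that sends one basis string $\tau$ to a basis string $\tau'$, and all others to $0$, is a $k$-map iff $\tau{\restriction}k\le\tau'{\restriction}k$ pointwise. Such maps span the space of $k$-maps. The composites $\tau\mapsto\tau{\restriction}k\mapsto\tau$ show that $E_{k+1}\preceq_kE_k$.

The members of $L_k$ are the spans of the upward closed subsets of $S_k$. These subsets are the sets $\{\rho\in S_k:p(\rho)=1\}$ for polynomials $p$ in the first $k$ variables. The map $L_k\to L_{k+1}$ sends the space defined by $p$ to the space defined by $p$. So we have a $\Delta_3$ tower, and its limit is $L$ by (6) and the third property. Theorem 4.3 gives (c), and for infinite $F$ Theorem 4.1 gives (d).

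Now let $F$ be finite. If (d) holds, Theorem 2.3 gives a presentation with $\Delta_3$ top.

Conversely, given such a presentation, delete from each $S_k$ the strings with $b_\rho=1$. These strings are bad, and their extensions are deleted too. So the three properties persist, and we still have a $\Delta_3$ tower with limit $L$. For a remaining $\rho\in S_k$, choose $\chi$ with $\chi(b_\rho)=0$. Then $\tau=\chi(x_0)\cdots\chi(x_k)$ lies in $S_{k+1}$ and satisfies $\tau{\restriction}k\le\rho$. So $\rho$ is in the range of a $k$-map from $E_{k+1}$, and the tower is full. Theorem 4.2 gives (d). □

**Corollary 5.4.** *Over a finite field, a Boolean algebra is isomorphic to $\mathcal L^*(V)$ with $\mathcal L(V)$ InfEx-learnable iff it has a $\emptyset''$-recursive copy. There is a Boolean algebra that has the form $\mathcal L^*(V)$ over every recursive field, and that does so with $\mathcal L(V)$ InfEx-learnable exactly over the infinite ones.*

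**Proof.** A $\emptyset''$-recursive copy gives a presentation in which the whole order is $\Delta_3$. Conversely, take a $\Sigma_3$ presentation with $\Delta_3$ top. Given $p$, search with oracle $\emptyset''$ for a polynomial $p'$ whose value is the complement of $p(x)$. Then $p(x)\le q(x)$ iff $p'(x)\vee q(x)=1$. So the order is $\Delta_3$, and the algebra has a $\emptyset''$-recursive copy. The first assertion now follows from Theorem 5.3.

Feiner [5] constructed a quotient of the countable free Boolean algebra by an r.e. ideal that has no recursive copy. Relativized to $\emptyset''$, his theorem gives a Boolean algebra with a $\Sigma_3$ presentation and no $\emptyset''$-recursive copy. This algebra proves the second assertion. □

Towers also reach lattices that are neither finite nor distributive.

**Example 5.5.** Let $F$ be finite, and let $L$ be the direct limit of the subspace lattices of the spaces $F^{2^k}$ under $A\mapsto A\oplus A$. This is the atomless complemented modular lattice whose metric completion is von Neumann's continuous geometry over $F$. It has the form $\mathcal L^*(V)$ both for an *InfEx*-learnable class and for a class that is not *InfBC*-learnable.

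**Proof.** List the subspaces of $F^1,F^2,F^4,\dots$ in that order as $A_0,A_1,\dots$. Let $E_k$ be $F^{2^k}$ with the images of $A_0,\dots,A_{k-1}$. Then $E_{k+1}=E_k\oplus E_k$ as $k$-spaces. So this is a full recursive tower, and $N[E_{k+1}]=N\oplus N$ for $N\in L_k$. The image of $A_i$ belongs to $L_{i+1}$, so the limit is $L$. Apply Theorems 4.2 and 4.3. □

## References

[1] Pierre Deligne, Catégories tannakiennes, in: The Grothendieck Festschrift, vol. II, in: Progr. Math., vol. 87, Birkhäuser, Boston, 1990, pp. 111–195.

[2] Rumen D. Dimitrov, A class of $\Sigma^0_3$ modular lattices embeddable as principal filters in $\mathcal L^*(V_\infty)$, Arch. Math. Logic 47 (2008) 111–132.

[3] Rumen D. Dimitrov, Valentina Harizanov, Orbits of maximal vector spaces, Algebra and Logic 54 (2016) 440–477.

[4] Rod G. Downey, Jeffrey B. Remmel, Computable algebras and closure systems: Coding properties, in: Handbook of Recursive Mathematics, vol. 2, Elsevier, Amsterdam, 1998, pp. 977–1039.

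[5] Lawrence Feiner, Hierarchies of Boolean algebras, J. Symbolic Logic 35 (1970) 365–374.

[6] Pierre Gabriel, Des catégories abéliennes, Bull. Soc. Math. France 90 (1962) 323–448.

[7] E. Mark Gold, Language identification in the limit, Inform. Control 10 (1967) 447–474.

[8] Valentina S. Harizanov, Frank Stephan, On the learnability of vector spaces, J. Comput. System Sci. 73 (2007) 109–122.

[9] Iraj Kalantari, Allen Retzlaff, Maximal vector spaces under automorphisms of the lattice of recursively enumerable vector spaces, J. Symbolic Logic 42 (1977) 481–491.

[10] Alistair H. Lachlan, On the lattice of recursively enumerable sets, Trans. Amer. Math. Soc. 130 (1968) 1–37.

[11] George Metakides, Anil Nerode, Recursively enumerable vector spaces, Ann. Math. Logic 11 (1977) 147–171.

[12] Anil Nerode, Rick L. Smith, The undecidability of the lattice of recursively enumerable subspaces, in: Proceedings of the Third Brazilian Conference on Mathematical Logic, 1980, pp. 245–252.

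[13] Mike Prest, Model Theory and Modules, Cambridge University Press, Cambridge, 1988.

[14] Jeffrey B. Remmel, On r.e. and co-r.e. vector spaces with nonextendible bases, J. Symbolic Logic 45 (1980) 20–34.

[15] Robert I. Soare, Recursively Enumerable Sets and Degrees, Springer-Verlag, Berlin, 1987.

[16] Frank Stephan, Yuri Ventsov, Learning algebraic structures from text, Theoret. Comput. Sci. 268 (2001) 221–273.
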